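# Noise Makes Smoothly Band-Limited, Range-Constrained Deconvolution Almost Well Conditioned: Iterative Shrinkage/Thresholding in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**— Iterative shrinkage/thresholding (IST) and its two-step version, TwIST, have explicit linear rates when the observation operator is invertible. A band-limited blur may annihilate almost all frequencies, and IST can then need exponentially many iterations. We prove that Gaussian noise in the observations prevents this, under two assumptions. First, the blur has a convex passband, at whose edge the transfer function vanishes to a finite order greater than $d^2-1/2$ in dimension $d$. Second, the regularizer is pixelwise, convex and piecewise linear, and it confines the pixels to a bounded range; an example is the $\ell^1$ norm with a box constraint. For every image with a sufficiently large number $n$ of pixels, with probability at least $1-1/n$, the objective grows quadratically around a unique minimizer, with modulus $\exp(-(\log n)^\theta)$ for some $\theta<1$. IST therefore reaches accuracy $\varepsilon$ in $n^{1+o(1)}\log(1/\varepsilon)$ operations. No sparsity or separation is assumed, and the operator is not perturbed. We also show that $\theta$ cannot be smaller than $1/2$.

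**Key Words:** Inverse problems, deconvolution, super-resolution, convex optimization, quadratic growth, smoothed analysis.

## I. INTRODUCTION

### A. Problem Formulation

An optical instrument transmits only a bounded set of spatial frequencies. When the unknown image is represented on a grid finer than the resolution of the instrument, the observation operator $K$ annihilates a fixed fraction of all frequencies. This fraction can be arbitrarily close to one.

A common estimate of the image from an observation $y$ is a minimizer $\hat x$ of

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\tag{1}$$

where $\Phi$ is a convex regularizer. Bioucas-Dias and Figueiredo [1] introduced TwIST for this problem and analyzed both IST and TwIST in terms of the smallest eigenvalue of $K^TK$. For singular operators, their evidence of speed is experimental.

When that eigenvalue is zero, its role is played by the largest $\mu$ such that

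$$f(x)-f(\hat x)\ge\mu\|x-\hat x\|^2\quad\text{for all }x.\tag{2}$$

This number depends on $y$. For band-limited blurs it can be exponentially small in the side of the image. We ask how large it is when $y$ contains noise.

### B. Previous Results

IST converges without an invertibility assumption [2]. Its objective error after $t$ iterations is $O(1/t)$, and acceleration gives $O(1/t^2)$ [3]. Linear convergence is known for polyhedral problems and under restricted injectivity [4]–[7]. The constants in those results depend on error bounds for polyhedra, or on column submatrices of $K$. A band-limited operator has submatrices with exponentially small singular values.

Fast global rates, down to the statistical error, hold under restricted strong convexity [8]. Stability results for super-resolution assume that the signal is sparse or well separated [9]–[11].

Smoothed analysis [12] replaces such assumptions by a random perturbation of the input. Li and Singer [13] used it to bound the length of the lasso path by a polynomial. They perturb every entry of the matrix, which destroys both the convolution structure and the band limit.

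### C. Contributions

We perturb only $y$. This is a weak perturbation: it adds to $f$ a linear term that vanishes on the whole null space of $K$.

Nevertheless, we prove that (2) holds with high probability with $\mu=\exp(-(\log n)^\theta)=n^{-o(1)}$. The result concerns blurs with a sufficiently smooth band edge, pixelwise piecewise linear regularizers with a range constraint, and large $n$. It is uniform over the original image. It yields global convergence of IST in almost linear time, a local rate for TwIST, and a stability bound for the estimate.

To our knowledge, no subpolynomial bound on $1/\mu$ was known for band-limited deconvolution without assumptions on the signal. We complement it with two lower bounds. Without noise, IST can need $\exp(cn^{1/d})$ iterations. With noise, no polylogarithmic bound holds with the same uniformity and probability.

### D. Summary of the Paper

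Section II states the assumptions. Section III gives three probability inequalities that hold for any operator. Section IV recalls the algorithms, and Section V contains the main theorem and the lower bounds. The appendices contain the Fourier tools and all proofs.

## II. OBSERVATION MODEL AND REGULARIZERS

### A. Band-Limited Blurs

Images are real vectors indexed by $\mathbb Z_N^d$, with $n=N^d$ pixels. The operator $K$ is a real circular convolution. Its eigenvalues are the values of a fixed transfer function $\hat k$ at the grid frequencies $(2\pi/N)\mathbb Z^d\cap[-\pi,\pi)^d$.

The passband is a compact convex set $\Omega=-\Omega\subset(-\pi,\pi)^d$ with nonempty interior. Let $g$ be the norm whose unit ball is $\Omega$.

*Assumption A:* For some $c_0,C_0>0$ and some $\kappa>d^2-\tfrac12$,

$$c_0\,(1-g(\omega))_+^\kappa\le|\hat k(\omega)|\le\min\{1,\;C_0\,(1-g(\omega))_+^\kappa\}.\tag{3}$$

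The passband may be arbitrarily small, and the phase of $\hat k$ is unrestricted.

For $d=1$, the condition is $\kappa>1/2$. It holds for triangular, trapezoidal and raised-cosine low-pass filters.

For $d=2$, the condition is $\kappa>7/2$. It holds for the squared Airy pattern, which is the in-focus blur of an ideal confocal or two-photon microscope. That transfer function is the fourfold convolution of the indicator of a disc, and has $\kappa=9/2$. The ordinary Airy pattern ($\kappa=3/2$) and the ideal low-pass filter are not covered.

### B. Regularizers and Denoising

*Assumption B:* $\lambda\Phi(x)=\sum_i\phi(x_i)$, where $\phi$ is continuous, convex and piecewise linear on an interval $[a,b]$ with $a<b$, has finitely many pieces, and equals $+\infty$ outside $[a,b]$.

Examples are $\ell^1$ regularization with a range constraint, and box-constrained least squares. Let $\Sigma$ be the finite set of slopes of $\phi$. The denoising function

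$$\Psi_\lambda(v)=\arg\min_x\{\tfrac12\|x-v\|^2+\lambda\Phi(x)\}$$

acts pixel by pixel. In the $\ell^1$ case it is soft thresholding followed by clipping.

### C. Noise

*Assumption C:* $y=\bar y+w$, where $\bar y$ is any deterministic vector and $w\sim\mathcal N(0,\sigma^2 I)$ with $\sigma>0$.

In particular, $\bar y$ may be the blurred version of any image. Below, $c$ and $C$ denote positive constants that may depend on $d,\kappa,\Omega,c_0,C_0,\phi,\sigma$, but never on $n$ or $\bar y$.

## III. MINIMIZERS AND THEIR FREE PIXELS

In this section, $K$ is any matrix with $\|K\|\le1$, and Assumptions B and C hold. We write $K_J$ for the submatrix with columns in $J$, and $s_{\min}(K_J)=\min_{\|u\|=1}\|K_Ju\|$.

The minimizers of $f$ form a nonempty compact convex set. Let $\hat x$ be its lexicographically smallest element, and put

$$z=K\hat x,\qquad r=y-z,\qquad q=K^Tr.$$

Optimality means that $q_i\in\partial\phi(\hat x_i)$ for all $i$. Call pixel $i$ *free* if $\hat x_i$ lies in the interior of a linear piece of $\phi$. Let $S$ be the set of free pixels, and let $P$ be the orthogonal projector onto the range of $K_S$.

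**Proposition 1:** The matrix $K_S$ is injective. The maps $y\mapsto z$ and $y\mapsto r$ are monotone and nonexpansive. Near almost every $y$, the map $z$ is affine with Jacobian $P$.

**Theorem 1:** Fix a set $J$ of pixels, a real matrix $B$, and numbers $\epsilon,\eta>0$.

(i) Nearly dependent columns are unlikely to be free together:

$$\Pr(J\subset S)\le\Big(\frac{b-a}{\sigma\sqrt{2\pi}}\Big)^{|J|}\det(K_J^TK_J)^{1/2}.$$

(ii) The projector $P$ satisfies

$$\mathbb E\Big[\det(I+BPB^T)\,\exp\Big(-\frac{\langle Bw,Bz\rangle+\frac12\|B^TBz\|^2}{\sigma^2}\Big)\Big]\le1.$$

(iii) Consider the event that $J\cap S=\emptyset$, that $s_{\min}(K_{S\cup J})\ge\epsilon$, and that $\operatorname{dist}(q_i,\Sigma)\le\eta$ for all $i\in J$. Its probability is at most

$$\Big(\frac{2|\Sigma|\,\eta}{\epsilon^2\sigma\sqrt{2\pi}}\Big)^{|J|}.$$

The proofs are in Appendix B. Parts (i) and (iii) play the role that the estimates of Wegner [14] and Minami [15] play for random Schrödinger operators. The formula for the Jacobian is familiar from work on the degrees of freedom of the lasso [16]. Part (ii) combines it with the Gaussian change of variables for monotone shifts [17].

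## IV. PREVIOUS ALGORITHMS

### A. Iterative Shrinkage/Thresholding

IST is the iteration $x_{t+1}=\Gamma_\lambda(x_t)$, where

$$\Gamma_\lambda(x)=\Psi_\lambda\big(x+K^T(y-Kx)\big).$$

When $\|K\|\le1$, the map $\Gamma_\lambda$ is nonexpansive, and [3, Lemma 2.3] gives

$$\|x_{t+1}-\hat x\|^2+2\big(f(x_{t+1})-f(\hat x)\big)\le\|x_t-\hat x\|^2.\tag{4}$$

With the fast Fourier transform, an iteration costs $O(n\log n)$ arithmetic operations.

### B. Two-Step IST

TwIST [1] sets $x_1=\Gamma_\lambda(x_0)$ and

$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma_\lambda(x_t).$$

For a spectral interval $[\xi,1]$, the parameters proposed in [1] are

$$\rho=\frac{1-\sqrt\xi}{1+\sqrt\xi},\qquad\alpha=1+\rho^2,\qquad\beta=\frac{2\alpha}{1+\xi}.\tag{5}$$

If all eigenvalues of a matrix $M$ lie in $[\xi,1]$, the linear recursion

$$e_{t+1}=(1-\alpha)e_{t-1}+(\alpha I-\beta M)e_t\tag{6}$$

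has spectral radius $\rho$ [1, Appendix C].

## V. CONDITIONING OF NOISY BAND-LIMITED DECONVOLUTION

### A. Main Theorem

**Theorem 2:** Let Assumptions A–C hold. There exist $\theta<1$, depending only on $d$ and $\kappa$, and $n_0$, independent of $\bar y$, with the following property. For $n\ge n_0$, put

$$\mu=\exp\big(-(\log n)^\theta\big).$$

With probability at least $1-1/n$, all of the following hold.

(i) Inequality (2) holds. In particular, the minimizer is unique.

(ii) From every $x_0$, IST satisfies

$$\|x_t-\hat x\|^2\le(1+2\mu)^{-t}\|x_0-\hat x\|^2.$$

For $x_0\in[a,b]^n$ and $0<\varepsilon\le1/2$, it thus reaches $\|x_t-\hat x\|\le\varepsilon$ in $n^{1+o(1)}\log(1/\varepsilon)$ arithmetic operations.

(iii) TwIST, with parameters (5) for $\xi=\mu$ and started sufficiently close to $\hat x$, converges with asymptotic factor at most $(1-\sqrt\mu)/(1+\sqrt\mu)$.

(iv) For every other observation $y'$, every corresponding minimizer $x'$ satisfies

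$$\|x'-\hat x\|\le(2\mu)^{-1/2}\|y'-y\|.$$

### B. Outline of the Proof

The main task is to exclude a vector $v$, supported on $S$, whose Fourier transform is extremely small on $\Omega$.

Multiplying $v$ by a slowly varying function keeps it supported on $S$, and keeps its transform small on a slightly smaller passband. One such vector therefore generates a large space of them. This space splits into two parts:

- On the first part, $K$ is still extremely small. Theorem 1(i) limits its dimension.
- The second part is mapped by $K$ to frequencies near the band edge. The estimate would fit the noise in all of these directions. It cannot do so, because $\hat x$ is bounded and $\hat k$ is small there. Theorem 1(ii) limits this dimension.

These two limits exclude a spatially extended $v$. If instead $v$ is concentrated on few pixels, its transform is an exponential sum with few terms, and it stays small slightly beyond $\Omega$. Then the whole generated space belongs to the first part, which is again impossible.

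Finally, Theorem 1(iii) controls the pixels that are almost free. The full proof is in Appendix C.

### C. Lower Bounds

**Proposition 2:** Let Assumptions A and B hold, and let $n$ be large.

(i) There is an observation $y$ for which the minimizer is unique and IST, from some point of $[a,b]^n$, needs at least $\exp(cN)$ iterations to halve its distance to the minimizer.

(ii) There is a $\bar y$ for which, under Assumption C and with probability at least $n^{-1/2}$, the same holds with $\exp(c\sqrt{\log n})$ iterations.

The proof is in Appendix D. Thus Theorem 2 fails without noise, and it fails for every $\theta<1/2$.

## VI. CONCLUDING REMARKS

Under Assumptions A–C, observation noise reduces the effective condition number of an underdetermined problem from exponential to subpolynomial. This holds however small the fixed fraction of observed frequencies is.

The result is asymptotic, and the threshold $n_0$ produced by the proof is far beyond practical image sizes. It concerns the computation and stability of $\hat x$, and says nothing about its distance from the original image. The statement about TwIST is only local.

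We have not determined the best exponent $\theta$. Sharper band edges, unbounded pixel ranges, and wavelet or total variation regularizers also remain open. For the last two, multiplication by a smooth function no longer preserves the set of nonzero coefficients.

## APPENDIX A: FOURIER TOOLS

Throughout the appendices $n$ is large, $\iota=\sqrt{-1}$, and

$$L=\log n,\qquad\nu=L^{-2d-6}.$$

Auxiliary vectors may be complex. A vector $u$ supported in a cube of side less than $N$ is regarded as a function on $\mathbb Z^d$. We put

$$\hat u(\omega)=\sum_iu_ie^{-\iota\omega\cdot i},\qquad[u]_s^2=(2\pi)^{-d}\int_{s\Omega}|\hat u|^2.$$

**A.1. Multipliers.** Let $p(i)=\sum_kc_ke^{\iota\omega_k\cdot i}$ with all $\omega_k\in s'\Omega$, and let $s'<s$. Since $(s-s')\Omega+s'\Omega=s\Omega$,

$$[pu]_{s-s'}\le\Big(\sum_k|c_k|\Big)[u]_s.\tag{7}$$

**A.2. Cutoffs.** For $N^{-1/2}\le s\le1$ there is a real even function $\chi_s$, supported in a centered cube of side between $L$ and $CL/s$, such that

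$$\chi_s(0)=1,\qquad\hat\chi_s\ge0,\qquad\hat\chi_s\le n^{-10}\ \text{ on }[-\pi,\pi]^d\setminus s\Omega.$$

To construct it, let $m=\lceil8L\rceil$, let $\ell$ be an odd integer of order $C/s$, and take $\hat\chi_s$ proportional to

$$\prod_{l=1}^d\Big(\frac{\sin(\ell\omega_l/2)}{\ell\sin(\omega_l/2)}\Big)^{2m}.$$

For large enough $C$, this product is at most $4^{-m}\le n^{-11}$ outside $s\Omega$. It is the transform of a probability distribution on at most $(2m\ell)^d\le n$ points. That distribution is largest at the origin, so the normalizing factor is at most $n$.

The measure $(2\pi)^{-d}\hat\chi_s\,d\omega$ has mass one. Minkowski's inequality therefore gives, for every center $o$,

$$[\chi_{s'}(\cdot-o)\,u]_{s-s'}\le[u]_s+n^{-10}\|u\|.\tag{8}$$

**A.3. Grid sums.** If $u$ is supported in a cube of side $L^C$ and $s\le1$, then

$$\Big(\frac1n\sum_{\text{grid }\omega\in s\Omega}|\hat u(\omega)|^2\Big)^{1/2}\le[u]_{s+\nu}+N^{-1/2}\|u\|.\tag{9}$$

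Indeed, after centering the cube, $|\nabla\hat u|\le L^C\|u\|$. The grid cells of the frequencies in the sum have diameter $O(1/N)$ and lie in $(s+\nu)\Omega$.

**A.4. Sums with few terms.** We use the following Nikolskii-type inequality [18], [19]. If $F(s)=\sum_{k=1}^Mc_ke^{\iota\tau_ks}$ with real $\tau_k$, then for every interval $\mathcal I$,

$$\sup_{\mathcal I}|F|^2\le\frac{CM^2}{|\mathcal I|}\int_{\mathcal I}|F|^2,\tag{10}$$

with an absolute constant $C$. It implies that

$$[u]_{1+2\nu}\le C\,[u]_{1-2\nu}\quad\text{if $u$ has at most $L^{d+2}$ nonzero entries.}\tag{11}$$

To see this, apply (10) to $F(s)=\hat u(s\omega)$, with $\omega\in\partial\Omega$ and $\mathcal I=[1/2,1+2\nu]$. Since $M^2\nu\le L^{-2}$, the subinterval $[1-2\nu,1+2\nu]$ carries at most half of $\int_{\mathcal I}|F|^2$. Now integrate over rays, noting that the radial weight $s^{d-1}$ is bounded above and below on $\mathcal I$.

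## APPENDIX B: PROOFS OF PROPOSITION 1 AND THEOREM 1

### B.1. Proof of Proposition 1

Suppose that $u\ne0$ is supported on $S$ and $Ku=0$. Then $f(\hat x+\tau u)$ is affine for small $|\tau|$, hence constant. One sign of $\tau$ gives a lexicographically smaller minimizer, which is a contradiction.

For two observations, monotonicity of $\partial\phi$ gives $\langle r-r',z-z'\rangle\ge0$. Since $r+z=y$, both maps are monotone and nonexpansive.

Classify the observations by recording, for each $i$, the open piece or the endpoint of a piece at which $\hat x_i$ lies. There are finitely many classes, each semialgebraic, so almost every $y$ is interior to its class. Within a class, $K_S^Tr$ and the entries of $\hat x$ outside $S$ are constant. Hence $z-Py$ is constant there. ∎

### B.2. Proof of Theorem 1(i)

If $K_J$ is not injective, the probability is zero by Proposition 1. Otherwise write $y=y_\perp+K_Ju$, with $y_\perp$ orthogonal to the range of $K_J$. Given $y_\perp$, the density of $u$ is at most

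$$(2\pi\sigma^2)^{-|J|/2}\det(K_J^TK_J)^{1/2}.\tag{12}$$

Fix $y_\perp$, and fix an open piece of $\phi$ for each $i\in J$. Let $\tilde f_u$ be the objective obtained by replacing $\phi$, at each $i\in J$, by the affine extension of the chosen piece.

Suppose that $\hat x_J$ lies in the product of the chosen pieces. Then $\tilde f_u=f$ near $\hat x$, so by convexity $\hat x$ minimizes $\tilde f_u$. It is also the lexicographically smallest minimizer of $\tilde f_u$, since a short step toward a smaller one would give a smaller minimizer of $f$.

Now $\tilde f_u(x+u)-\tilde f_0(x)$ does not depend on $x$, and the lexicographic order is translation invariant. Hence $\hat x_J-u$ takes the same value for all such $u$. These $u$ therefore lie in one translate of the product of the chosen pieces.

The volumes of these products sum to $(b-a)^{|J|}$. Multiplying by (12) proves the claim. ∎

### B.3. Proof of Theorem 1(ii)

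The Lipschitz map $w\mapsto w+B^TBz$ is injective. Indeed, if $w-w'=-B^TB(z-z')$, then

$$0\le\langle z-z',w-w'\rangle=-\|B(z-z')\|^2,$$

so $w=w'$. Its Jacobian determinant is almost everywhere $\det(I+B^TBP)=\det(I+BPB^T)$. Let $\gamma$ be the density of $w$. The area formula gives

$$\int\det(I+BPB^T)\,\gamma(w+B^TBz)\,dw\le1.$$

Expanding the exponent in $\gamma$ gives the claim. ∎

### B.4. Proof of Theorem 1(iii)

We may assume that $K_J$ is injective, and use the coordinates of B.2. For fixed $y_\perp$, the map $u\mapsto q_J$ is monotone and Lipschitz. At almost every point of the event, it is locally affine with Jacobian

$$K_J^T(I-P)K_J\succeq\epsilon^2I.$$

A monotone map is injective on the set where its Jacobian is positive definite. The allowed values of $q_J$ have volume at most $(2|\Sigma|\eta)^{|J|}$. For almost every $y_\perp$, the corresponding $u$ therefore have volume at most $(2|\Sigma|\eta/\epsilon^2)^{|J|}$. Apply (12) and $\|K\|\le1$. ∎

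## APPENDIX C: PROOF OF THEOREM 2

### C.1. Parameters

Choose $0<\delta\le1/(20d)$ such that

$$3\delta+d-\big(\tfrac1d-10\delta\big)\big(\kappa+\tfrac12-d\big)\le1.\tag{13}$$

This is possible because $\kappa+\frac12>d^2$ makes the inequality strict at $\delta=0$. Put

$$h=L^{1-\delta},\quad D=\lceil L^{1-2\delta}\rceil,\quad\zeta=e^{-D},\quad Q=\lceil L^{3\delta}\rceil,\quad R=L^{1/d-10\delta}.$$

For a set $J$ of pixels, put

$$m(J)=\max\{D,\;|J|L^{3\delta-1}\}.$$

We shall use that $L^{CD}=e^{o(h)}$, and that both $e^{-ch}$ and $N^{-c}$ are eventually smaller than any fixed power of $\zeta$.

A *small cube* is a translate of the supporting cube of $\chi_{1/R}$; its side is at most $CRL$. A *large cube* is a translate of the supporting cube of $\chi_\nu$; its side is at most $CL/\nu$.

### C.2. Two Dimension Bounds

**Lemma 1:** With probability at least $1-n^{-2}$, for every $J\subset S$ contained in a large cube, $K_J$ has fewer than $m(J)/4$ singular values that are at most $\zeta$.

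*Proof:* At most $nL^{CM}$ sets of size $M$ lie in large cubes. If such a set $J$ has at least $m(J)/4$ singular values at most $\zeta$, Theorem 1(i) gives

$$\Pr(J\subset S)\le C^M\zeta^{m(J)/4}\le C^M\exp(-D^2/8-ML^\delta/8).$$

Sum over $J$ and $M$, using $L=o(D^2)$ and $\log L=o(L^\delta)$. ∎

**Lemma 2:** With probability at least $1-n^{-2}$, the following holds. Let $X$ be any union of $Q$ small cubes whose centers lie in one large cube. Let $\mathcal U$ be any space of vectors supported on $S\cap X$ such that

$$\|Ku\|\ge\zeta\|u\|\quad\text{and}\quad[u]_{1-2/R}\le\zeta^2\|u\|\qquad(u\in\mathcal U).\tag{14}$$

Then $\dim\mathcal U\le CL$.

*Proof:* There are at most $nL^{CQ}\le n^2$ choices of $X$. Fix one. We construct a deterministic matrix $B$ that measures the content of a vector near $X$ and near the band edge.

*Construction of $B$.* Let $s_j=2^{2-j}/R$, for those $j\ge0$ with $s_j\ge N^{-1/4}$. There are $O(L)$ such indices. Define nested shells $A_j\subset A_j'\subset A_j''$ by requiring $(1-g(\omega))/s_j$ to lie in $[\frac12,1]$, $[\frac38,\frac98]$ and $[\frac14,\frac54]$, respectively.

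Let $b_j$ be the convolution of the indicator of $A_j'$ with the probability measure $(2\pi)^{-d}\hat\chi_{s_j/8}\,d\omega$. Then $0\le b_j\le1$, with $b_j\ge1/2$ on $A_j$ and $b_j\le n^{-10}$ outside $A_j''$.

Let $F_j$ be the filter with transfer function $b_j$. Its kernel vanishes beyond distance $CL/s_j$. Let $X_j$ be the set of pixels within that distance of $X$. Then

$$|X_j|\le CV_j,\qquad\text{where }V_j=Q(L/s_j)^d.$$

Let $B_j$ apply the real filter with transfer function $s_j^\kappa b_j/\hat k$ on $A_j''$, and zero elsewhere, and then restrict the result to $X_j$. Let $B$ stack the matrices $B_j$.

By (3), these transfer functions are uniformly bounded. The shells have bounded overlap, so $\|B\|\le C$. Moreover,

$$\|B_jK-s_j^\kappa1_{X_j}F_j\|\le s_j^\kappa n^{-10}.\tag{15}$$

*Upper bound on the determinant.* The vector $1_{X_j}F_j\hat x$ depends on at most $CV_j$ entries of $\hat x$, all of them bounded, and $\|F_j\|\le1$. Hence (15) gives

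$$\|B_jz\|\le Cs_j^\kappa V_j^{1/2}.$$

The shell $A_j''$ contains a fraction at most $Cs_j$ of the grid frequencies. Therefore $\mathbb E\|B_jw\|^2\le CV_js_j$. Since $V_js_j\ge L$, Gaussian concentration gives

$$\|B_jw\|\le C(V_js_j)^{1/2}\quad\text{for all }j,$$

except with probability $n^{-5}$. Using $\kappa>1/2$, then $\kappa+1/2>d$, and then (13), we obtain

$$\langle Bw,Bz\rangle+\tfrac12\|B^TBz\|^2\le C\sum_jV_js_j^{\kappa+1/2}\le CQL^dR^{d-\kappa-1/2}\le CL.$$

Theorem 1(ii) and Markov's inequality now give

$$\log\det(I+BPB^T)\le CL,\tag{16}$$

except with total probability $2n^{-5}$. Thus (16) holds for all $X$ with probability at least $1-n^{-2}$.

*Lower bound on the determinant.* Let $u\in\mathcal U$. Split the passband into $(1-4/R)\Omega$, the shells $A_j$, and the remaining frequencies, at which $1-g\le N^{-1/4}$. By (3), (9) and (14),

$$\|Ku\|^2\le C\sum_js_j^{2\kappa}\|F_ju\|^2+\big(4\zeta^4+CN^{-\kappa/2}\big)\|u\|^2.$$

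The last term is $o(\|Ku\|^2)$, by (14). Each $F_ju$ is supported in $X_j$, so (15) yields

$$\|BKu\|^2\ge c\|Ku\|^2.$$

The space $K\mathcal U$ has the same dimension as $\mathcal U$ and lies in the range of $P$. Consequently,

$$\det(I+BPB^T)=\det(I+PB^TBP)\ge(1+c)^{\dim\mathcal U}.$$

Comparison with (16) proves the lemma. ∎

### C.3. One Nearly Null Vector Generates Many

**Lemma 3:** Let $u$ be supported in a large cube, and also in a union of at most $Q$ cubes whose side is twice that of a small cube. Suppose that

$$\|u\|_\infty=1,\qquad[u]_s\le e^{-h/8},\qquad\tfrac12\le s\le1+2\nu.$$

Then there are a set $J\subset\operatorname{supp}u$ and a space $\mathcal U$ of vectors supported on $J$ such that

$$\dim\mathcal U\ge m(J),\qquad[u']_{s-\nu}\le\zeta^3\|u'\|\quad(u'\in\mathcal U).$$

*Proof:* *Level sets.* The support has at most $Q(CRL)^d\le L^{d+2}$ points. Put $k=\lceil(d+2)/\delta\rceil$ and $h'=h/(8(k+1))$. For $1\le j\le k+1$, let

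$$J_j=\{i:|u_i|\ge e^{-jh'}\},\qquad u^{(j)}=1_{J_j}u.$$

The discarded entries are smaller than $e^{-jh'}$, so

$$[u^{(j)}]_s\le L^Ce^{-jh'}.\tag{17}$$

Since $1\le|J_1|\le|J_{k+1}|\le L^{k\delta}$, some $j\le k$ satisfies $|J_{j+1}|\le L^\delta|J_j|$. Fix this $j$ and put $J=J_{j+1}$.

*Interpolating multipliers.* Let $\tau=\nu/L^3$. For two support points $i,i'$ that differ in coordinate $l$, consider the function

$$x\mapsto\frac{e^{\iota\tau x_l}-e^{\iota\tau i'_l}}{e^{\iota\tau i_l}-e^{\iota\tau i'_l}}.\tag{18}$$

It equals one at $i$ and vanishes whenever $x_l=i_l'$. Its denominator has modulus at least $c\tau$, because $1\le|i_l-i_l'|\le\pi/\tau$.

A product $p$ of at most $dD$ such factors has all its frequencies in $\nu\Omega$. The moduli of its coefficients sum to at most $L^{CD}$. By (7), for every vector $v$,

$$[pv]_{s-\nu}\le e^{o(h)}[v]_s.\tag{19}$$

This implies $|J_1|\ge D$. Otherwise, such a product would turn $u^{(1)}$ into a single spike of modulus one. The seminorm $[\,\cdot\,]_{s-\nu}$ of that spike is at least $c$, contradicting (17) and (19).

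*An interpolation set.* We claim that there is a set $J'\subset J_j$, with $|J'|\ge m(J)$, such that each $i\in J'$ has a product $p_i$ of at most $dD$ factors (18) that equals one at $i$ and zero on $J'\setminus\{i\}$.

Any $D$ points of $J_j$ have this interpolation property. For a second choice, take the covering cube that contains the most points of $J_j$. Its side $W$ satisfies $D\le W\le CRL$. Among its points, retain those whose first coordinate takes one of the $D$ most frequent values. Within each retained slice, do the same for the second coordinate, and so on. At least

$$\frac{|J_j|}{Q}\Big(\frac DW\Big)^d\ge c|J|L^{-4\delta}L^{8d\delta-1}\ge|J|L^{3\delta-1}$$

points remain.

To construct $p_i$ for this set, use, for each $l$, one factor for each other value of coordinate $l$ among the retained points that share the first $l-1$ coordinates of $i$. This requires at most $dD$ factors. The larger of the two choices proves the claim.

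*The space.* Let $\mathcal U$ consist of the vectors

$$u'=\sum_{i\in J'}c_i\,p_i\,u^{(j+1)}/u_i.$$

They are supported on $J$, and $u_i'=c_i$ for $i\in J'$. Hence $\dim\mathcal U=|J'|$ and $\|(c_i)\|\le\|u'\|$. By (17) and (19),

$$[u']_{s-\nu}\le e^{o(h)}e^{jh'}e^{-(j+1)h'}\|u'\|\le\zeta^3\|u'\|.\qquad∎$$

### C.4. The Smallest Singular Value

**Lemma 4:** Suppose that the conclusions of Lemmas 1 and 2 hold. Let $T$ be any set of pixels such that $T\setminus S$ has at most $D/4$ points in each large cube. Then $s_{\min}(K_T)\ge e^{-h}$.

*Proof:* Suppose that a unit vector $v^0$, supported on $T$, has $\|Kv^0\|<e^{-h}$.

*Localization.* Let $v_o=\chi_\nu(\cdot-o)v^0$, and take its Fourier transform in coordinates centered at $o$. For fixed $\omega$, the function $o\mapsto\hat v_o(\omega)$ is obtained from $v^0$ by the filter with transfer function $\omega'\mapsto\hat\chi_\nu(\omega-\omega')$.

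This transfer function is at most $L^C$. If $\omega\in(1-2\nu)\Omega$, it is at most $n^{-10}$ unless $\omega'\in(1-\nu)\Omega$, where $|\hat k(\omega')|\ge c_0\nu^\kappa$. Parseval's identity and integration over $\omega$ give

$$\sum_o[v_o]_{1-2\nu}^2\le L^Ce^{-2h}+n^{-20}.$$

On the other hand, $\sum_o\|v_o\|^2=\|\chi_\nu\|^2\ge1$. Normalizing a suitable $v_o$, we obtain a vector $v$, supported on $T$ within one large cube, with

$$\|v\|_\infty=1,\qquad[v]_{1-2\nu}\le e^{-h/2}.$$

Let $Z=\{i:|v_i|\ge e^{-h/4}\}$. We distinguish two cases.

*Case 1: $Z$ contains the centers of $Q$ disjoint small cubes.* For each such center $o$, the vector $\chi_{1/R}(\cdot-o)v$ has maximum modulus at least $e^{-h/4}$. By (8), after normalization it satisfies the hypotheses of Lemma 3 with $s=1-2\nu-1/R$. Let $J_o$ and $\mathcal U_o$ be the resulting set and space.

Put $J=\bigcup_oJ_o$ and $\mathcal U=\bigoplus_o\mathcal U_o$. The supports are disjoint and $3\nu\le1/R$, so

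$$\dim\mathcal U\ge\max\{m(J),QD\},\qquad[u]_{1-2/R}\le\sqrt Q\,\zeta^3\|u\|\le\zeta^2\|u\|\quad(u\in\mathcal U).$$

Require $u$ to vanish on $J\setminus S$, which imposes at most $D/4$ linear conditions. Require it also to be orthogonal to the right singular vectors of $K_{J\cap S}$ with singular values at most $\zeta$. By Lemma 1, this imposes fewer than $m(J)/4$ further conditions.

The remaining space is supported on $S$ and satisfies (14). Its dimension is at least $QD/2\ge L^{1+\delta}/2$. This contradicts Lemma 2.

*Case 2: $Z$ contains no such centers.* Take a maximal family of disjoint small cubes centered in $Z$, and double their sides. This covers $Z$ by fewer than $Q$ cubes, so $|Z|\le L^{d+2}$.

The vector $u=1_Zv$ has $\|u\|_\infty=1$ and $[u]_{1-2\nu}\le L^Ce^{-h/4}$. By (11),

$$[u]_{1+2\nu}\le e^{-h/8}.$$

Lemma 3 gives a set $J\subset Z$ and a space of dimension at least $m(J)$ on which $[u']_{1+\nu}\le\zeta^3\|u'\|$. By (9), $\|Ku'\|\le\zeta\|u'\|$ on this space.

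Its elements that vanish on $J\setminus S$ form a space of dimension at least $3m(J)/4$. Thus $K_{J\cap S}$ has at least that many singular values at most $\zeta$. This contradicts Lemma 1. ∎

### C.5. Proof of Theorem 2(i)

Let

$$T=\{i:\operatorname{dist}(q_i,\Sigma)\le e^{-3h}\},\qquad k=\lceil L^{2\delta}\rceil.$$

Then $S\subset T$ and $k\le D/4$.

Consider the event that some large cube contains a set $J\subset T\setminus S$ with $|J|=k$ and $s_{\min}(K_{S\cup J})\ge e^{-h}$. By Theorem 1(iii), its probability is at most

$$n(L^Ce^{-h})^k\le n^{-2}.$$

Exclude this event and the exceptional events of Lemmas 1 and 2. Their total probability is at most $3n^{-2}$.

By Lemma 4, $s_{\min}(K_{S\cup J})\ge e^{-h}$ holds for every $J$ of size $k$. Hence every large cube contains fewer than $k$ points of $T\setminus S$. A second application of Lemma 4 gives

$$s_{\min}(K_T)\ge e^{-h}.\tag{20}$$

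It suffices to prove (2) for $x\in[a,b]^n$. With $v=x-\hat x$,

$$f(x)-f(\hat x)=\tfrac12\|Kv\|^2+\sum_i\big(\phi(x_i)-\phi(\hat x_i)-q_iv_i\big).$$

Every summand is nonnegative. For $i\notin T$, the subgradient $q_i$ is farther than $e^{-3h}$ from every slope, so the summand is at least $e^{-3h}|v_i|$. Therefore

$$f(x)-f(\hat x)\ge\tfrac12\|Kv\|^2+\frac{e^{-3h}}{b-a}\|v_{T^c}\|^2.$$

By (20), $\|v_T\|\le e^h(\|Kv\|+\|v_{T^c}\|)$. It follows that

$$f(x)-f(\hat x)\ge ce^{-5h}\|v\|^2.$$

This proves (i) with $\theta=1-\delta/2$. ∎

### C.6. Proof of Theorem 2(ii)–(iv)

Substituting (2) into (4) gives the contraction in (ii). For $x_0\in[a,b]^n$ we have $\|x_0-\hat x\|\le(b-a)\sqrt n$, so $O(\mu^{-1}\log(n/\varepsilon))$ iterations suffice.

For (iii), apply Theorem 1(iii) to single pixels and let $\eta\to0$. By Lemma 4, outside a further null event, $q_i\notin\Sigma$ for every $i\notin S$. Then $\Psi_\lambda$ is affine near $\hat x+q$, and its Jacobian is the coordinate projector $E$ onto $S$.

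Near $\hat x$, the TwIST errors thus obey (6) with $M=I-E(I-K^TK)$. This matrix is block triangular, with diagonal blocks $K_S^TK_S$ and $I$. By (20), its eigenvalues lie in $[\mu,1]$. The recursion is stable, so sufficiently small initial errors remain in the affine region. This proves (iii).

For (iv), let $f'$ be the objective for $y'$, and let $v=x'-\hat x$. Expanding the squares gives

$$\big(f(x')-f(\hat x)\big)+\big(f'(\hat x)-f'(x')\big)=\langle y'-y,Kv\rangle.$$

The first bracket is at least $\mu\|v\|^2$, and the second is at least $\frac12\|Kv\|^2$. Hence $\mu\|v\|^2\le\frac12\|y'-y\|^2$. ∎

## APPENDIX D: PROOF OF PROPOSITION 2

*Construction.* Let $[a,a']$ be the leftmost piece of $\phi$, and let $s$ be its slope. For $\ell\le cN$, with $c$ small, put $J=\{(j,0,\dots,0):0\le j<\ell\}$ and

$$p(i)=\prod_{j=0}^{\ell-1}\Big(1-\cos\frac{2\pi(i_1-j)}N\Big)+\sum_{l=2}^d\Big(1-\cos\frac{2\pi i_l}N\Big).$$

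This function is nonnegative and vanishes exactly on $J$. Its frequencies lie in $\Omega/2$, so it belongs to the range of $K^T$. The matrix $K_J$ is injective, because $\Omega/2$ contains at least $\ell$ grid frequencies on the first axis.

Choose $A$ such that $Ap>n$ outside $J$. Choose $r^0$ with $K^Tr^0=s\mathbf1-Ap$, and put $\bar y=aK\mathbf1+r^0$.

Let $P_J$ be the projector onto the range of $K_J$, and suppose that

$$\|w\|\le n,\qquad P_Jw=K_Ju\quad\text{for some }u\in(0,a'-a)^J.\tag{21}$$

For $y=\bar y+w$ and $\hat x=a\mathbf1+u$, we have

$$q=s\mathbf1-Ap+K^T(I-P_J)w.$$

Thus $q_i=s$ on $J$, and $q_i<s$ elsewhere. It follows that $\hat x$ is a minimizer. It is unique because these inequalities are strict and $K_J$ is injective.

*Slow convergence.* Let $v$ be supported on $J$, with entries proportional to $(-1)^j\binom{\ell-1}{j}$. Put $\omega_*=\max_{\omega\in\Omega}|\omega_1|<\pi$. The binomial theorem and the Cauchy–Schwarz inequality give, for large $\ell$,

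$$\|Kv\|\le\sqrt\ell\,\sin^{\ell-1}(\omega_*/2)\,\|v\|\le e^{-c\ell}\|v\|.$$

Scale $v$ so that the entries of $x_0=\hat x+v$ on $J$ remain in $(a,a')$. Then $x_0=\Psi_\lambda(x_0+q)$, whereas $x_1=\Psi_\lambda(x_0+q-K^TKv)$.

The first IST step therefore has length at most $e^{-c\ell}\|v\|$. Later steps are no longer, because $\Gamma_\lambda$ is nonexpansive. Halving the error takes at least $e^{c\ell}/2$ iterations.

*Part (i).* Take $\ell=\lfloor cN\rfloor$ and $w=K_Ju$ for any $u\in(0,a'-a)^J$.

*Part (ii).* Take $\ell=\lfloor c_1\sqrt L\rfloor$. By Turán's lemma [20], the maximum of a polynomial of degree less than $\ell$ on the unit circle is at most $C^\ell$ times its maximum on a fixed arc. Combine this with (10), and replace the resulting integral by its grid sum. The error is $O(\ell^2/N)$ for unit coefficient vectors, so $s_{\min}(K_J)\ge e^{-C\ell}$.

The parallelepiped in (21) consequently has $\ell$-dimensional volume at least $e^{-C\ell^2}$. The density of $P_Jw$ on it is at least $e^{-C\ell}$. Also, $\Pr(\|w\|>n)\le\sigma^2/n$. For small enough $c_1$, the event (21) thus has probability at least $n^{-1/2}$. ∎
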